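# Asymptotically Tight Approximation Thresholds for Hiding Entries Against Association-Rule Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data owner can protect sensitive entries of a table by hiding other entries, until no association rule predicts a protected value with high confidence. When only the sensitive attribute may be hidden, Li, Shirani-Mehr and Yang gave a greedy algorithm with ratio $n\ln 2+O(1)$, where $n$ is the number of condition attributes. We prove that this ratio is asymptotically optimal, including the constant $\ln 2$. For every $\varepsilon>0$ and every sufficiently large *fixed* $n$, achieving ratio $(1-\varepsilon)n\ln 2$ is NP-hard, when attribute domains and the number of sensitive records are unbounded. More generally, if rules have at most $d$ conditions, the threshold is $(1+o(1))\ln\sum_{i\le d}\binom ni$, uniformly in $d$. We also determine the threshold when only condition entries of nonsensitive records may be hidden and all sensitive records share one value.

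## 1 Introduction

Removing a patient's diagnosis from a published table may not keep it secret. If most similar patients have the same diagnosis, an association rule recovers it. The owner must then hide further entries, and would like to hide few.

Li, Shirani-Mehr and Yang [1] formulated this problem and divided it into subcases according to which entries may be hidden. In their case (a), these are the sensitive-attribute entries of nonsensitive records. In case (b), they are the condition entries of those records. Both cases are NP-hard. For case (a), a reduction to Set Multi-Cover gives ratio $n\ln2+O(1)$. The algorithm for case (b) comes with no stated ratio.

The term $n\ln 2$ arises because one record can be relevant to about $2^n$ rules. This analysis looks wasteful. The rules are all determined by just $n$ values, so the covering instances are very special, and one might hope for a ratio such as $O(\log n)$.

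We show that this structure does not improve even the leading constant. Our contributions, for large fixed $n$ and unbounded domains, are as follows: (i) we determine the asymptotic approximation threshold of case (a) for every bound on the rule length; (ii) we do the same for case (b) with one sensitive value and any length bound of at least two; and (iii) we determine the threshold of the underlying problem of selecting few rows that contain a given list of patterns.

### 1.1 Related Work

*Hiding rules and entries:* Atallah et al. [2] proved NP-hardness for hiding rules with few side effects. Hiding individual entries is studied in [1, 3]. We know of no published inapproximability bound for the problem of [1] that grows with the number of attributes.

*Set cover:* Logarithmic hardness is due to Lund and Yannakakis [4], and the sharp constant to Feige [5] and, under P ≠ NP, to Dinur and Steurer [6]. Trevisan [7] proved hardness $\ln B-O(\ln\ln B)$ for sets of size at most $B$. These results concern arbitrary set systems. We need equally hard instances in which a set of size $B$ is described by only $(1+o(1))\log_2 B$ attributes.

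*Covering in fixed dimension:* Sandeep [8] and Bhore, Chan and Manurangsi [9] embed bounded set systems into vector-packing and box-covering instances. Their dimension is polynomial in the set size and element frequency, so this approach yields hardness at most logarithmic in the dimension. Elbassioni, Gajjala and Ray [10] use Unique Games to obtain sharp thresholds for stabbing cubes by hyperplanes, and to exclude constant ratios for hitting boxes in $\mathbb R^3$. Their objects are defined by intervals, whereas a pattern can only test equalities. We do not use Unique Games.

*Borrowed techniques:* Our reduction follows the label-cover and partition-system framework of [4, 5]. Hashing labels into many small gadgets is the splitter idea of Naor, Schulman and Srinivasan [11]. Masking the states of a branching program comes from secure computation [12, 13]. The upper bounds apply a theorem of Wolsey [14]. The new part is a realization of partition systems by equality tests that loses only a $1+o(1)$ factor.

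## 2 Data-Privacy Framework

We use the model of [1]. A table has $n$ condition attributes, with unrestricted domains, and one sensitive attribute. Some records are *sensitive*, and their sensitive entries are always hidden. The *cost* of a partial table is the number of additional hidden entries.

### 2.1 Association Rules

A *pattern* $p$ is a set of attribute-value pairs on distinct condition attributes, and its *length* is $|p|$. A record *has* $p$ if it visibly contains all these pairs. It is *relevant* to the rule $p\to s$ if it also shows the sensitive value $s$. The *support* of the rule is the number of relevant records. Its *confidence* is the support divided by the number of records having $p$.

We fix a rational $0<\mathit{minconf}<1$ and an integer $\mathit{minsupp}\ge0$. A rule is *unsafe* if its support exceeds *minsupp* and its confidence exceeds *minconf*.

Let $d\le n$ bound the length of the adversary's rules; the setting of [1] is $d=n$. The *rules of* a sensitive record with true value $s$ are the rules $p\to s$ such that the record has $p$ and $1\le|p|\le d$. A partial table is *safe* if no sensitive record has an unsafe rule. We write
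$$B(n,d)=\sum_{i=0}^{d}\binom ni .$$

### 2.2 Hitting Patterns

**Definition 1.** *(Pattern Hitting) We are given rows over $n$ attributes and distinct target patterns of one common length, which is at most $d$. Some row has each target. The goal is to select the fewest rows so that some selected row has each target.*

Geometrically, we must hit axis-parallel flats of codimension at most $d$ in $\mathbb R^n$ using given points. The problem also arises when a pool of software tests is reduced while keeping required parameter interactions [16].

## 3 Complexity Results

In all three theorems, $n$ and $d$ are constants. For every $\varepsilon>0$ there is an $n_0(\varepsilon)$, independent of $d$, such that the hardness statements hold for all $n\ge n_0(\varepsilon)$. The upper bounds hold for every $n$.

**Theorem 1.** *Let $1\le d\le n$. Case (a) can be approximated within $\ln B(n,d)+1$ in polynomial time. For $n\ge n_0(\varepsilon)$, it is NP-hard to approximate within $(1-\varepsilon)\ln B(n,d)$, even if all sensitive records have the same sensitive value.*

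**Theorem 2.** *Let $2\le d\le n$, and suppose that all sensitive records have the same sensitive value. Case (b) can be approximated within $\ln B(n-1,d-1)+1$ in polynomial time. For $n\ge n_0(\varepsilon)$, it is NP-hard to approximate within $(1-\varepsilon)\ln B(n-1,d-1)$.*

Both lower bounds come from the following result, which matches the greedy set-cover ratio.

**Theorem 3.** *For $n\ge n_0(\varepsilon)$ and $1\le d\le n$, Pattern Hitting is NP-hard to approximate within $(1-\varepsilon)\ln B(n,d)$.*

The table lists the thresholds up to a factor $1+o(1)$ as $n\to\infty$. Here $\mathsf H$ is the binary entropy in bits.

| Rule length bound | Case (a) | Case (b), one sensitive value |
|---|---|---|
| constant $d\ge2$ | $d\ln n$ | $(d-1)\ln n$ |
| $d=\alpha n$, fixed $0<\alpha\le 1/2$ | $\mathsf H(\alpha)\,n\ln2$ | $\mathsf H(\alpha)\,n\ln2$ |
| $d\ge n/2$ | $n\ln 2$ | $n\ln2$ |

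The lower bounds persist if further regions of the table may be hidden. Thus, for $d=n$, hardness $(1-\varepsilon)n\ln2$ holds in all six subcases of [1] that allow some region of the nonsensitive records to be hidden.

Section 4 proves the upper bounds. Section 5 contains the main reduction, and Section 6 converts its output into tables.

## 4 Computing a Safe Partial Table Greedily

Wolsey [14] proved the following. Let $f$ be an integer-valued, nondecreasing, submodular set function with $f(\emptyset)=0$ and $f(\{e\})\le\Delta$ for all $e$, where $\Delta\ge1$. Repeatedly adding an element of largest gain reaches the maximum of $f$ using at most $\ln\Delta+1$ times the minimum number of elements.

In case (b), with common sensitive value $s$, hiding an entry of a record with another value lowers neither the support nor the confidence of a rule $p\to s$. We therefore exclude such entries.

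In both cases, the support and confidence of a rule now depend only on how many of its relevant records cease to be relevant, and neither increases with that number. Let $\beta_{p\to s}$ be the least number that makes $p\to s$ safe. For a set $Y$ of hideable entries, put
$$f(Y)=\sum_{p\to s}\min\bigl\{\beta_{p\to s},\ \text{number of records that cease to be relevant to }p\to s\text{ when }Y\text{ is hidden}\bigr\},$$
summing over the distinct rules of the sensitive records.

Each summand is a truncated coverage function, so $f$ is nondecreasing and submodular. It attains its maximum exactly when hiding $Y$ is safe. A sensitive-attribute entry affects at most $B(n,d)-1$ rules, and a condition entry affects at most $B(n-1,d-1)$. This proves both upper bounds.

For case (a) with $d=n$, this is the algorithm of [1]. Its ratio is stated there with $2^{n-1}$ in place of $2^n-1$, which affects only the additive constant.

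## 5 Hardness of Covering Register Assignments

### 5.1 Label Cover

Consider a 3-CNF formula in which each clause has three distinct variables and each variable occurs in exactly five clauses. For an integer $t$, let $V$ be the set of $t$-tuples of clauses and $U$ the set of $t$-tuples of variables. Write $v\sim u$ if each variable of $u$ occurs in the corresponding clause of $v$. This bipartite graph is biregular.

A label $a\in[7]^t$ of $v$ selects a satisfying assignment for each of its clauses. A label of $u$ is a string $b\in\{0,1\}^t$. Restriction defines a surjection $\pi_{vu}:[7]^t\to\{0,1\}^t$, and the edge is satisfied if $\pi_{vu}(a)=b$.

We use this consequence of the PCP theorem and parallel repetition [5, Section 2; 15]. There is an absolute constant $\zeta>0$ such that, for every fixed $t$, it is NP-hard to distinguish:

- **Yes:** some labeling satisfies all edges.
- **No:** every labeling satisfies at most a $2^{-\zeta t}$ fraction of the edges.

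Greedily color the variables with 11 colors so that variables sharing a clause differ. Color the clauses with 13 colors so that clauses sharing a variable differ. Let $\chi(v)\in[13]^t$ list the clause colors of $v$. Distinct neighbors of any $u$ have distinct values of $\chi$.

### 5.2 Construction

Fix $0<\varepsilon<1/10$. For a large integer $r$, put
$$L=\lceil\log_2r\rceil,\quad m=\lceil\sqrt L\rceil,\quad \Gamma=\{0,1\}^m,\quad q=2^m,\quad t=L^2,\quad k=\lceil r^{2/3}\rceil .$$
Asymptotic notation in this section refers to $r\to\infty$ and is uniform in the formula. Note that $q=r^{o(1)}$, while any fixed positive power of $q$ eventually exceeds any fixed power of $L$.

We use $N$ *registers*, each holding a word of $\Gamma$. A *candidate* consists of a vertex $v\in V$ and prescribed words for some registers. It *covers* a pair $(u,z)\in U\times\Gamma^N$ if $v\sim u$ and $z$ contains all the prescribed words.

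**Proposition 1.** *For every sufficiently large fixed $r$, there are $N=(1+o(1))r$ and a polynomial-time algorithm that maps a formula to a family of candidates, a set of target pairs, and an integer $K$. Every target is covered by some candidate. In the Yes case, $K$ candidates cover all targets. In the No case, more than $gK$ are needed, where*
$$g=(1-3\varepsilon)\,rm\ln2 .$$

The idea is as follows. A target hashes each label $b$ of $u$ to one of $r$ registers, called *cells*. The word in that cell determines which neighbor of $u$ is responsible for covering the target under label $b$. In the No case, $gK$ candidates put an average load of $g/r$ on a cell. Each possible word then escapes with probability about $e^{-g/r}\gg1/q$, so some word escapes.

The difficulty is that a candidate can only prescribe words. It must guess the cell and the whole computation of the hash, and a cover may buy only convenient guesses. We mask the computation so that guesses about it give no advantage. We also add *headers*, with which a target steers labels away from heavily loaded cells.

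**Registers.** Let $R$ be the power of two in $[rL,2rL)$, and let $c=\lceil R/r\rceil+2$. Then $c=O(L)$ and $c/R=(1+o(1))/r$.

Divide $[r]$ into $\lceil r/L\rceil$ consecutive *blocks* of size at most $L$. A *plan* consists of an offset in $\{0,\dots,2cr\}$ followed by $L$ lengths in $\{0,\dots,2c\}$. In fixed-width binary it takes $D=O(L\log L)$ bits. Put $\ell=\lceil(2D+3L)/m\rceil$. The registers are:

- a cell $C_j$ for each $j\in[r]$;
- a header of $\ell$ registers for each block;
- a *program* $T_i[e,\sigma,\beta]$ for each $i\in[k]$, where $e\in[q]$, $\sigma\in\Gamma$ and $\beta\in\{0,1\}$;
- an *output table* $O_i[\sigma,\gamma]$ for each $i\in[k]$, where $\sigma,\gamma\in\Gamma$.

Since $\ell=o(L)$, their number is
$$N=r+\lceil r/L\rceil\ell+3kq^2=(1+o(1))r.$$

**Paths.** For $v\in V$, $a\in[7]^t$, $j\in[r]$ and $\eta\in\Gamma^\ell$, let $x(v,a,j,\eta)$ be the fixed-width binary encoding of $\chi(v)$, $a$, the position of $j$ in its block, and $\eta$. It has $O(L^2)$ bits.

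Let $x_e$ be the $e$-th bit of the periodic repetition of $x$. The *path* of a program $T$ on $x$ is the sequence $\rho=(\rho_1,\dots,\rho_q)\in\Gamma^q$ given by $\rho_0=0^m$ and $\rho_e=T[e,\rho_{e-1},x_e]$.

**Candidates.** There is one candidate for each tuple
$$(v,a,i,j,\eta,\gamma,\rho)\in V\times[7]^t\times[k]\times[r]\times\Gamma^\ell\times\Gamma\times\Gamma^q .$$
Its vertex is $v$. With $x=x(v,a,j,\eta)$ and $\rho_0=0^m$, it prescribes that

1. $C_j=\gamma$;
2. the header of the block of $j$ is $\eta$;
3. $T_i[e,\rho_{e-1},x_e]=\rho_e$ for all $e\in[q]$, that is, $\rho$ is the path of $T_i$ on $x$;
4. $O_i[\rho_q,\gamma]=1^m$.

We say that this candidate *belongs to* $(v,a)$. Put $Q=krq^{\ell+1}$ and $K=|V|\,Q\,q^q$. Exactly $Qq^q$ candidates belong to each $(v,a)$.

**Targets.** Call a family of labels $(a_v)_{v\sim u}$ *consistent* if all the projections $\pi_{vu}(a_v)$ are equal. A pair $(u,z)$ is a target if, for every consistent family, it is covered by a candidate belonging to some $(v,a_v)$.

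For fixed $r$, the construction takes polynomial time. Consistent families exist because the projections are surjective, so every target is covered by some candidate. In the Yes case, take a satisfying labeling and all $K$ candidates that belong to its pairs $(v,a_v)$. By the definition of a target, they form a cover. It remains to treat the No case.

### 5.3 Masked Programs

A program $T$ together with a map $\mathrm{out}$ defined on $\Gamma$ *computes* a function $F$ if $\mathrm{out}(\rho_q)=F(x)$ whenever $\rho$ is the path of $T$ on $x$.

**Lemma 1.** *Suppose that a fixed deterministic machine computes $F$ on the inputs above, with $L^{O(1)}$ bits of read-only advice and $O(\log L)$ bits of work space, including the output. For large $r$, there is a random pair $(T,\mathrm{out})$ that always computes $F$ and whose path on each fixed input is uniform on $\Gamma^q$.*

*Proof.* With its advice fixed, the machine has $L^{O(1)}$ configurations and halts within that many steps. Simulate one step during each sweep over the input. The program state holds the configuration and one more bit, which records the bit under the input head as the sweep passes it. Halting configurations do not change. The numbers of states and steps are $L^{O(1)}\le q$, so we obtain a pair $(T^0,\mathrm{out}^0)$ computing $F$.

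Choose independent uniform masks $\xi_1,\dots,\xi_q\in\Gamma$, put $\xi_0=0^m$, and define
$$T[e,\sigma,\beta]=T^0[e,\sigma\oplus\xi_{e-1},\beta]\oplus\xi_e,\qquad \mathrm{out}(\sigma)=\mathrm{out}^0(\sigma\oplus\xi_q).$$
A path $(\rho_e)$ becomes $(\rho_e\oplus\xi_e)$, which is uniform and gives the same output. ∎

### 5.4 Finding an Uncovered Target

Assume the No case, and let $\mathcal X$ be any set of at most $gK$ candidates. We construct a target that $\mathcal X$ misses. The choices made in each step are fixed before the next step begins.

Let $w(v,a,i,j,\eta,\gamma)$ be the fraction of $\rho\in\Gamma^q$ for which the corresponding candidate is in $\mathcal X$. Put
$$W(v,a)=\sum_{i,j,\eta,\gamma}w(v,a,i,j,\eta,\gamma),\qquad W(v)=\sum_aW(v,a),\qquad G=(1+\varepsilon)g .$$
The average of $W(v)$ over $V$ is at most $gQ$.

**Step 1: Choosing the Vertices.** Given $u$ and neighbors $v_1,\dots,v_k$ of $u$, define
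$$w_i(b\mid j,\eta,\gamma)=\min\Bigl\{1,\sum_{a:\,\pi_{v_iu}(a)=b}w(v_i,a,i,j,\eta,\gamma)\Bigr\},$$
$$\omega_{j\eta\gamma}(b)=\frac1k\sum_{i=1}^kw_i(b\mid j,\eta,\gamma),\qquad \mu_{j\eta\gamma}=\sum_b\omega_{j\eta\gamma}(b).$$
We claim that the vertices can be chosen so that
$$\text{the average of }\mu_{j\eta\gamma}\text{ over all }(j,\eta,\gamma)\text{ is at most }G,\tag{1}$$
$$\omega_{j\eta\gamma}(b)\le2/k\quad\text{for all }j,\eta,\gamma,b.\tag{2}$$

Choose $u$ uniformly, and choose the $v_i$ independently and uniformly among its neighbors. Each $v_i$ is uniform on $V$, so the average in (1) has expectation at most $g$. Hence (1) fails with probability at most $1/(1+\varepsilon)$.

Put $W^*=rkgQ=2^{O(L\log L)}$. By Markov's inequality, the probability that some $W(v_i)$ exceeds $W^*$ is at most $1/r$.

Now consider the following random labeling. Each $v$ takes label $a$ with probability $W(v,a)/W(v)$, or a fixed label if $W(v)=0$. Let $P_{vu}$ be the distribution of the projection of this label to $u$. Each $u$ picks a uniform neighbor $v'$ and draws its label independently from $P_{v'u}$. For $i\ne i'$, the expected fraction of satisfied edges equals
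$$\mathbb E\sum_bP_{v_iu}(b)P_{v_{i'}u}(b),$$
so this quantity is at most $2^{-\zeta t}$.

If (2) fails at $(j,\eta,\gamma,b)$, then $w_i(b\mid j,\eta,\gamma)>1/k$ for at least two indices, say $i$ and $i'$. If also $W(v_i),W(v_{i'})\le W^*$, then
$$P_{v_iu}(b)P_{v_{i'}u}(b)\ge(kW^*)^{-2}.$$
By Markov's inequality and a union bound over $i,i'$, this has probability at most $k^4(W^*)^2\,2^{-\zeta L^2}=o(1)$. The three failure probabilities sum to less than one, proving the claim.

**Step 2: Choosing the Headers.** Let $\mu_{j\eta}$ be the average of $\mu_{j\eta\gamma}$ over $\gamma$, and put
$$\lambda_j(\eta)=\max\bigl\{0,\lfloor c(2-\mu_{j\eta}/G)\rfloor\bigr\}\in\{0,\dots,2c\}.$$
By this definition and the inequality $x(2-x)\le1$,
$$\lambda_j(\eta)\mu_{j\eta}\le cG,\qquad\text{and}\qquad\lambda_j(\eta)>0\ \Longrightarrow\ \mu_{j\eta}\le2G.\tag{3}$$
By (1), we have $\sum_j\mathbb E_\eta\lambda_j(\eta)\ge(c-1)r$.

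In each block, classify the $q^\ell$ possible headers $\eta$ by the vector of values $\lambda_j(\eta)$ for $j$ in the block. There are at most $2^D$ classes. Those of size below $q^\ell/(r2^D)$ together contain at most a $1/r$ fraction of the headers. Every vector has sum at most $2cL$. Consequently, some class has size at least
$$q^\ell/(r2^D)\ge r^22^D,$$
and has a vector whose sum is at least the mean over all headers minus $2cL/r$.

Choose such a class in each block, and call the resulting lengths $\lambda_1,\dots,\lambda_r$. Then
$$\sum_j\lambda_j\ge(c-1)r-4c\ge(c-2)r\ge R .$$
Put $\theta_j=\lambda_1+\dots+\lambda_{j-1}$. Every integer in $\{0,\dots,R-1\}$ can be written uniquely as $\theta_j+y$ with $0\le y<\lambda_j$.

The plan of a block is the offset $\theta_j$ of its first cell followed by the lengths of its cells, padded with zeros. Choose a uniformly random affine map $M:\mathbb F_2^{\ell m}\to\mathbb F_2^D$. Its values are uniform and pairwise independent. By Chebyshev's inequality, the probability that no header in a block's chosen class maps to its plan is at most $2^D/(r^22^D)=r^{-2}$.

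We can therefore fix $M$, and one header from each chosen class, so that every header maps to the plan of its block. Write $\eta_j$ for the header of the block containing $j$. From now on we suppress the index $\eta=\eta_j$ and write $\omega_{j\gamma}$, $\mu_{j\gamma}$ and $\mu_j$. Since $\lambda_j=\lambda_j(\eta_j)$, statement (3) applies to $\lambda_j$ and $\mu_j$.

**Step 3: Choosing the Hash Function.** Let $h:\{0,1\}^t\to\{0,\dots,R-1\}$ have as its output bits independent uniformly random polynomials of degree at most two over $\mathbb F_2$.

Its values are uniform and 4-wise independent. Indeed, among four distinct points, translate any chosen one to the origin. By averaging, some linear form $f_1$ equals 1 on two of the others. Some linear form $f_2$ equals 1 on the remaining one. Then $(1+f_1)(1+f_2)$ equals 1 at the chosen point and 0 at the other three. So evaluation at four distinct points is a surjective linear map.

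We claim that $h$ can be fixed so that, for all $j$, $\gamma$ and $0\le y<\lambda_j$,
$$\sum_{b:\,h(b)=\theta_j+y}\omega_{j\gamma}(b)\le\frac{\mu_{j\gamma}}R+\frac1L.\tag{4}$$
By (2), the left side is a sum of 4-wise independent variables in $[0,2/k]$. By (3), its mean satisfies $\nu\le\mu_{j\gamma}/R\le2qG/R\le q$. Its fourth central moment is therefore at most
$$3(2/k)^2\nu^2+(2/k)^3\nu=O(q^2/k^2).$$
There are at most $2crq$ triples $(j,\gamma,y)$. The probability that (4) fails for any of them is $O(crq\cdot L^4q^2/k^2)=r^{-1/3+o(1)}$, which proves the claim.

**Step 4: Choosing the Programs.** For $i\in[k]$, define $F_i$ on the input $x(v,a,j,\eta)$ as follows. Read $M(\eta)$ as an offset followed by $L$ lengths. Let $\lambda$ be the length at the position of $j$, and let $\theta$ be the offset plus all preceding lengths. Compute
$$y=h(\pi_{v_iu}(a))-\theta .$$
Output $y$ if $\chi(v)=\chi(v_i)$ and $0\le y<\lambda\le2c$. Otherwise output $\bot$.

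The coefficients of $M$ and $h$, the string $\chi(v_i)$, and the $t$ coordinate maps of $\pi_{v_iu}$ take $L^{O(1)}$ bits of advice. The function $F_i$ is a composition of a constant number of logarithmic-space operations on strings of length $L^{O(1)}$: table lookup, evaluation of listed polynomials over $\mathbb F_2$, iterated addition, subtraction, and comparison. So Lemma 1 applies. Draw pairs $(T_i,\mathrm{out}_i)$ computing $F_i$, independently for different $i$.

For $0\le y<\lambda_j$, say that $i$ *claims* $(j,\gamma,y)$ if $\mathcal X$ contains a candidate $(v_i,a,i,j,\eta_j,\gamma,\rho)$ such that

- $h(\pi_{v_iu}(a))=\theta_j+y$, and
- $\rho$ is the path of $T_i$ on $x(v_i,a,j,\eta_j)$.

For each $a$, this path is uniform, so the corresponding candidate lies in $\mathcal X$ with probability $w(v_i,a,i,j,\eta_j,\gamma)$. A union bound, taken first over the labels $a$ projecting to one $b$, gives
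$$\Pr[i\text{ claims }(j,\gamma,y)]\le\sum_{b:\,h(b)=\theta_j+y}w_i(b\mid j,\eta_j,\gamma).$$

Let $Z_{j\gamma y}$ be the fraction of indices $i$ that claim $(j,\gamma,y)$. It is an average of $k$ independent indicators, and its mean is at most the left side of (4). By Hoeffding's inequality, it exceeds its mean by more than $1/L$ with probability at most $e^{-2k/L^2}$. A union bound lets us fix the programs so that, for all triples,
$$Z_{j\gamma y}\le\frac{\mu_{j\gamma}}R+\frac2L.\tag{5}$$

**Step 5: Choosing the Cell Contents.** Choose $\phi(\gamma,y)\in[k]$ independently and uniformly for all $\gamma\in\Gamma$ and $0\le y<2c$. Call $\gamma$ *free for $j$* if there is no $y<\lambda_j$ such that $\phi(\gamma,y)$ claims $(j,\gamma,y)$. For fixed $j$, these events are independent over $\gamma$, and
$$\Pr[\gamma\text{ is free for }j]=\prod_{y<\lambda_j}(1-Z_{j\gamma y}).$$

If $\lambda_j=0$, every word is free. Suppose that $\lambda_j>0$. By Markov's inequality, at least $\varepsilon q/2$ words satisfy $\mu_{j\gamma}\le(1+\varepsilon)\mu_j$. For each such word, (3) and (5) give $Z_{j\gamma y}=O(m/L)=o(1)$ and
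$$\sum_{y<\lambda_j}Z_{j\gamma y}\le\frac{(1+\varepsilon)cG}{R}+\frac{4c}L=\bigl((1+\varepsilon)^2(1-3\varepsilon)+o(1)\bigr)\ln q .$$
Since $(1+\varepsilon)^2(1-3\varepsilon)<1-\varepsilon$, each of these words is free with probability at least $q^{-(1-\varepsilon)}$ for large $r$.

The probability that $j$ has no free word is thus at most $\exp(-\varepsilon q^\varepsilon/2)=o(1/r)$. Fix $\phi$ so that every $j$ has a free word $\gamma_j$.

**Step 6: The Target.** Let $z$ contain the chosen headers, the programs $T_i$, and the cells $C_j=\gamma_j$. Set $O_i[\sigma,\gamma]=1^m$ if $\mathrm{out}_i(\sigma)$ is an integer $y$ with $0\le y<2c$ and $\phi(\gamma,y)=i$. Set it to $0^m$ otherwise.

*The pair $(u,z)$ is a target.* Let $(a_v)_{v\sim u}$ be consistent, with common projection $b$. Write $h(b)=\theta_j+y$ with $0\le y<\lambda_j$, and put $i=\phi(\gamma_j,y)$. Let $\rho$ be the path of $T_i$ on $x(v_i,a_{v_i},j,\eta_j)$. Since $M(\eta_j)$ is the plan of the block of $j$, we have $\mathrm{out}_i(\rho_q)=y$. Hence $O_i[\rho_q,\gamma_j]=1^m$, and the candidate $(v_i,a_{v_i},i,j,\eta_j,\gamma_j,\rho)$ covers $(u,z)$.

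*No member of $\mathcal X$ covers $(u,z)$.* Suppose that $(v,a,i,j,\eta,\gamma,\rho)\in\mathcal X$ does. Then $v\sim u$, $\eta=\eta_j$, $\gamma=\gamma_j$, and $\rho$ is the path of $T_i$ on $x(v,a,j,\eta_j)$. The fourth prescription shows that $F_i$ outputs an integer $y$ with $\phi(\gamma_j,y)=i$.

By the definition of $F_i$, we have $\chi(v)=\chi(v_i)$. Both vertices are neighbors of $u$, so $v=v_i$. Moreover, $0\le y<\lambda_j$ and $h(\pi_{v_iu}(a))=\theta_j+y$. Thus $\phi(\gamma_j,y)$ claims $(j,\gamma_j,y)$, although $\gamma_j$ is free for $j$. This contradiction proves Proposition 1. ∎

## 6 Lower Bounds for Cases (a) and (b)

### 6.1 From Registers to Patterns

*Proof of Theorem 3.* Fix $0<\varepsilon<1/10$. Replace $d$ by $\min\{d,\lfloor n/2\rfloor\}$, and put $\Lambda=\log_2B(n,d)$. The replacement lowers $\Lambda$ by at most one.

Let $r$ be the largest integer with $rm\le(1-3\varepsilon)\Lambda$, where $m=m(r)$ is as in Section 5.2. Since $\Lambda\ge\log_2n$, the value $r$ tends to infinity with $n$, uniformly in $d$. For large $n$,
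$$rm\ge(1-4\varepsilon)\Lambda,\qquad Nm+4t\le(1-2\varepsilon)\Lambda.\tag{6}$$
The gap in Proposition 1 is then at least $(1-7\varepsilon)\Lambda\ln2$. This is at least $(1-8\varepsilon)\ln B(n,d)$ for the original $d$. As $\varepsilon$ is arbitrary, it suffices to encode candidates as rows and targets as patterns, so that a row has a pattern exactly when the candidate covers the target.

Let $f$ be the largest multiple of four with $d2^f\le n$.

**Short Rules: $f\ge3/\varepsilon$.** We have $\Lambda\le d\log_2(\mathrm en/d)\le d(f+6)$, so (6) gives $Nm+4t\le df$.

For a target $(u,z)$, write the colors of the $t$ variables of $u$ in four-bit fields, followed by $z$. Pad the string with zeros and cut it into $d$ pieces of $f$ bits. No color field is split.

Create an attribute $A_{e,\xi}$ for each $e\in[d]$ and $\xi\in\{0,1\}^f$. If the $e$-th piece of the target is $\xi$, its pattern uses $A_{e,\xi}$. The value there is the possibly empty tuple of variables of $u$ whose color fields lie in that piece. The pattern has length $d$.

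A candidate with vertex $v$ has a special value $*$ in $A_{e,\xi}$ if $\xi$ contradicts a bit of a prescribed word, or if $\xi$ specifies a color absent from the corresponding clause of $v$. Otherwise its value is the tuple of variables having the specified colors in those clauses.

The row has the pattern exactly when $z$ satisfies the prescriptions and $v\sim u$. We have used $d2^f\le n$ attributes.

**Long Rules: $f<3/\varepsilon$.** Now $\alpha=d/n$ lies in $[2^{-4-3/\varepsilon},1/2]$, and $\Lambda\le n\mathsf H(\alpha)$. Uniformly in this range, Stirling's formula gives an integer $m'=(1+o(1))m/\mathsf H(\alpha)$ with
$$\binom{m'}{\lfloor\alpha m'\rfloor}\ge2^m.$$
By (6), $Nm'\le(1-\varepsilon)n$ for large $n$.

Assign distinct sets $S_\gamma\subseteq[m']$ of size $\lfloor\alpha m'\rfloor$ to the words $\gamma\in\Gamma$, and give each register its own $m'$ attributes. A target holding $\gamma$ in the register requires value 1 on $S_\gamma$. A candidate prescribing $\gamma'$ has value 1 on $S_{\gamma'}$ and 0 elsewhere. These match exactly when $\gamma=\gamma'$. A candidate that prescribes nothing for the register has value 1 throughout.

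For each of the $t$ coordinates, add 11 attributes, one per variable color. The target uses the attribute for the color of its variable, with that variable as the value. The candidate stores the variable of that color in its clause, or $*$ if there is none. These attributes test $v\sim u$.

Since $t=O(\log^2n)$ and $d=\Omega_\varepsilon(n)$, we use at most $(1-\varepsilon)n+11t\le n$ attributes. All patterns have length $N\lfloor\alpha m'\rfloor+t\le(1-\varepsilon)d+t\le d$.

In both cases, unused attributes are filled arbitrarily. ∎

### 6.2 From Patterns to Tables

**Lemma 2.** *For fixed $n$, a Pattern Hitting instance with optimum $\tau$ can be converted in polynomial time into a table with the same $n$ condition attributes, whose sensitive records share one value, such that:*

1. *every safe partial table has cost at least $\tau$, whichever entries it hides;*
2. *case (a) has a safe partial table of cost $\tau$;*
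3. *if some attribute occurs in every target, case (b) also has a safe partial table of cost $\tau$.*

*Proof.* Write $\kappa=\mathit{minconf}$. Choose the least positive integer $P'$ for which $P=\lfloor\kappa P'/(1-\kappa)\rfloor+1$ exceeds both *minsupp* and the number of rows. Then
$$\frac{P-1}{P-1+P'}\le\kappa<\frac P{P+P'}.\tag{7}$$

A *$p$-filler* is a record that has the pattern $p$ and, in its other condition attributes, has fresh values used nowhere else. Let $s\ne s'$ be two values of the sensitive attribute. We build the table as follows; records are nonsensitive unless stated otherwise.

- Insert every given row, with value $s$.
- For each target $p$, insert $p$-fillers with value $s$ until exactly $P$ records are relevant to $p\to s$. Then insert one *sensitive* $p$-filler with true value $s$, and $P'-1$ further $p$-fillers with value $s'$.
- For each nonempty proper subpattern $p'$ of a target, insert $p'$-fillers with value $s'$ until $p'\to s$ has confidence at most $\kappa$.

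The table has polynomial size. Targets are distinct and of equal length, so a filler of a target has no other target, and a filler of a proper subpattern has no target. Each target rule therefore has support $P$ and confidence $P/(P+P')$, and is unsafe. Every other rule of a sensitive record is safe: either its pattern is a proper subpattern of a target, or it contains a fresh value and the rule has support zero.

For each target $p$, a safe partial table must hide an additional entry in some record that originally had $p$. Take these records, and replace each $p$-filler among them by a given row having $p$. This yields a solution of Pattern Hitting of size at most the cost, proving the first statement.

Conversely, take $\tau$ rows hitting all targets. In case (a), hide their sensitive-attribute entries. In case (b), hide their entries in the common attribute. No rule with conclusion $s$ gains support or confidence. Each target rule loses a relevant record, so it becomes safe by (7). ∎

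*Proof of the lower bounds in Theorems 1 and 2.* For Theorem 1, apply Lemma 2 to the instances of Theorem 3.

For Theorem 2, start from Theorem 3 with parameters $(n-1,d-1)$. Add one attribute with the same constant value to every row and every target. This preserves the optimum, and the third statement of Lemma 2 applies.

The first statement of Lemma 2 shows that both lower bounds persist when further regions may be hidden. ∎

## 7 Conclusions

We asked whether the structure of association rules allows a better approximation ratio than general set cover. For a large fixed number of attributes with unbounded domains, it does not improve the leading term unless P = NP. This holds in case (a) for every bound on the rule length, and in case (b) with one sensitive value for every bound of at least two. For unrestricted rules, both thresholds are $(1+o(1))\,n\ln2$.

The results are asymptotic. Our $n_0(\varepsilon)$ is very large, so they do not determine the best ratio for tables with only a few attributes. We also leave open the threshold of case (b) with several sensitive values.
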